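# What the random eigenvalues of a singular matrix polynomial determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-completing perturbation, projection and augmentation make a singular matrix polynomial regular at the price of additional random eigenvalues, which are then discarded. We ask what their joint distribution, under complex Gaussian randomization, says about the polynomial. For every matrix pencil, the distribution of the right random eigenvalues determines all nonzero right minimal indices. This fails in every degree $d\ge2$, because dual minimal bases produce the same distribution. Generically, duality is the only obstruction. After a generic change of basis in the domain of any given polynomial, the distribution determines its right nullspace, among polynomials of all sizes and degrees, up to unitary equivalence, trivial summands and duality. Without any genericity assumption, it determines the chordal distance between the singular spaces at any two points.

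## 1. Introduction

We study the eigenvalues that appear when a singular matrix polynomial is made regular at random. Let
$$P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d$$
be a complex $m\times n$ matrix polynomial of normal rank $n-k<n$. Let the $k$ columns of $S(\lambda)$ form a minimal basis of its right nullspace. Their degrees $\varepsilon_1\le\dots\le\varepsilon_k$ are the right minimal indices. We assume throughout that $M=\varepsilon_1+\dots+\varepsilon_k\ge1$.

Hochstenbach, Mehl and Plestenjak [1], extending their work on pencils [2, 3], compute the eigenvalues of a square $P$ from a perturbed, projected or augmented polynomial built from two random $n\times k$ matrices $U$ and $V$. When the eigenvalues of $P$ are semisimple, they show that the new spectrum contains $M$ *right random eigenvalues*, which can be recognized from their eigenvectors. These are the roots of
$$f(\lambda)=\det\big(V^*S(\lambda)\big).\tag{1.1}$$
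We take (1.1) as the definition for all $P$. We let $V$ have independent standard complex Gaussian entries, and write $\mathcal L(P)$ for the law of the multiset of roots. Orthonormalizing $V$ does not change the roots. Left random eigenvalues are covered by passing to $P^T$.

The number of random eigenvalues gives the sum of the minimal indices. Our question is what else they know: *when is $\mathcal L(P)=\mathcal L(\widetilde P)$?*

The probabilistic analysis of these methods by Kressner and Plestenjak [4] concerns the true eigenvalues. The closest result on our question is Sodin's version [5] of Calabi's rigidity theorem [6], which covers $k=1$. There $f$ is a Gaussian analytic function, and the mean density of its zeros determines $S$ up to a scalar and a unitary map. For $k\ge2$ the function $f$ is not Gaussian. Such determinants were studied by Krishnapur [7], who found their zero distributions in special invariant cases. The mean density no longer suffices, since isometric holomorphic curves in a Grassmannian need not be congruent [8]. Example 5.2 shows that it does not even determine the minimal indices of a pencil.

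We prove that the full law determines the nonzero right minimal indices of every pencil (Theorem 3.3). For polynomials, the nullspace and the row space give the same law (Proposition 2.1). Our second main result is that, for a generic member of every strict equivalence class, there is no further nontrivial ambiguity (Theorem 3.7). The competing polynomial $\widetilde P$ is arbitrary in that theorem. Its proof rests on a formula for the chordal distances between singular spaces that holds for all $P$ (Theorem 3.4).

Section 2 fixes notation, and Section 3 contains the main results. Section 4 gives a consequence for linearizations, and Section 5 gives examples. Section 6 lists what remains open. The genericity statement needed for Theorem 3.7 is proved in the appendix.

## 2. Preliminaries

A minimal basis has full column rank at every $\lambda\in\mathbb C$, and so does its high-order coefficient matrix [9]. The singular spaces $E(\lambda)=\operatorname{ran}S(\lambda)$ therefore form a holomorphic map of degree $M$ from $\mathbb P^1$ to the Grassmannian of $k$-planes in $\mathbb C^n$. We call such a map a *curve*. The law $\mathcal L(P)$ depends only on $E$, and we regard it as the law of the point $[f]\in\mathbb P^M$.

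Let $\Pi(\lambda)$ be the orthogonal projector onto $E(\lambda)$. The squared chordal distance is
$$c_E(\lambda,\mu)=\tfrac12\|\Pi(\lambda)-\Pi(\mu)\|_F^2=k-\operatorname{tr}\Pi(\lambda)\Pi(\mu).$$

The *dual* curve is $E^\vee(\lambda)=\{y:\ y^Tx=0\text{ for all }x\in E(\lambda)\}$. It describes the row space of $P$, has degree $M$, and has projector $I-\Pi(\lambda)^T$.

Put $E_0=\bigcap_\lambda E(\lambda)$ and $E_1=\sum_\lambda E(\lambda)$. The *core* of $E$ is the curve $E(\lambda)\ominus E_0$ in the space $E_1\ominus E_0$. Its minimal indices are the nonzero minimal indices of $E$. A curve is *reduced* if $E_0=0$ and $E_1=\mathbb C^n$. Two curves are *congruent* if a constant unitary map carries one core onto the other for every $\lambda$.

**Proposition 2.1.** *Congruent curves have the same law and the same chordal distances. So do $E$ and $E^\vee$.*

*Proof.* The claims about distances are immediate. Unitary maps preserve the law of $V$, and zero rows of $S$ do not affect $f$.

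Let $S^\vee$ be a minimal basis of $E^\vee$, and let the columns of $V_\perp$ be a basis of $\ker V^*$. Complementary maximal minors of mutually annihilating bases agree up to standard signs and a common factor. For $S$ and $S^\vee$ this factor is constant, since both families of minors are coprime. The Cauchy–Binet formula gives
$$\det(V^*S)=c\,\det(V_\perp^TS^\vee)$$
with a constant $c\neq0$. The range of $V_\perp$ is uniformly distributed, so $E$ and $E^\vee$ have the same law. Finally, a constant summand of $E$ corresponds to zero rows of $S^\vee$. ∎

We will use the following elementary fact about subspaces.

**(F)** If any two members of a family of $k$-planes meet in dimension at least $k-1$, then all of them contain one $(k-1)$-plane or all of them lie in one $(k+1)$-plane.

A *test density* on a manifold is a smooth, nonnegative, compactly supported density. Its push-forward under a submersion is a test density, positive exactly on the image of the set where the original is positive. Conversely, a partition of unity lifts every test density supported in the image of a submersion. The lift can be made positive at any prescribed point lying over a point of positivity.

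**Theorem 2.2** (Stein [10]). *On $\mathbb C^{r\times r}$, the distributions $|\det X|^{2s}/\prod_{j=1}^r\Gamma(s+j)$ extend to an entire family in $s$. The member with $s=-r$ is a positive multiple of the Dirac measure at $0$.*

Finally, $L_e$ denotes the $e\times(e+1)$ Kronecker block, whose $i$th row has $\lambda$ in position $i$ and $-1$ in position $i+1$. Its null vector is $\Lambda_e=(1,\lambda,\dots,\lambda^e)^T$. By a null vector of a pencil we mean a nonzero polynomial right null vector.

## 3. Main results

### 3.1. Pencils

We will read the minimal indices from the way in which random eigenvalues collide. The difficulty is that $V^*S(\lambda)$ can be arbitrarily close to a singular polynomial, and such $V$ might also contribute to the singularities of the law. Lemma 3.2 removes this possibility. It uses the following standard fact (cf. [11]).

**Lemma 3.1.** *Let $X$ be a pencil with $q$ columns and no null vector of degree less than $e$. Then every $e\times q$ pencil equals $AX+L_eC$ for constant matrices $A$ and $C$.*

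*Proof.* Write a linear functional on pencils with rows $z_i^0+\lambda z_i^1$ as $\sum_i(z_i^0\xi_i+z_i^1\eta_i)$. If it annihilates all $L_eC$, then $\eta_1=0$, $\eta_{i+1}=\xi_i$ and $\xi_e=0$. If it also annihilates all $AX$, then $X(\lambda)\sum_i\xi_i\lambda^{i-1}=0$. Hence the functional is zero. ∎

Let $R=L_{e_1}\oplus\dots\oplus L_{e_r}$, with $r\ge0$ and $e_1\le\dots\le e_r$, have at most $M$ columns. Let $\mathcal F(R)$ be the affine space of $M\times M$ pencils
$$Q=\begin{bmatrix}X&Z\\0&R\end{bmatrix},$$
where $X$ and $Z$ are arbitrary pencils. Its generic member is regular. The group $\mathcal G(R)$ of left and right multiplications by invertible constant matrices of the form $\left[\begin{smallmatrix}*&*\\0&I\end{smallmatrix}\right]$ acts on $\mathcal F(R)$. We call two test densities *isospectral* if they have the same push-forward under $Q\mapsto[\det Q]$.

**Lemma 3.2.** *Let $\mathcal O\subseteq\mathcal F(R)$ be open and $\mathcal G(R)$-invariant. Every test density on $\mathcal O$ is isospectral to a test density on the space of all $M\times M$ pencils whose support consists of regular pencils, each strictly equivalent to a member of $\mathcal O$.*

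*Proof.* If $r=0$, put $e_1=M$. Let $\kappa_j$ be the dimension of the space of polynomial solutions of $Xx=0$ of degree at most $j$. Order the vectors $\kappa=(\kappa_0,\dots,\kappa_{e_1-1})$ lexicographically. Each $\kappa_j$ is upper semicontinuous, and $\kappa$ takes finitely many values.

*Step 1: the support can be moved into $\mathcal O\cap\{\kappa=0\}$.* Fix $Q^0\in\mathcal O$ with $\kappa(Q^0)\ne0$. By a partition of unity and induction on $\kappa$, it suffices to move test densities supported near $Q^0$ into $\mathcal O\cap\{\kappa<\kappa(Q^0)\}$.

Let $e<e_1$ be the smallest right minimal index of the $X$-block of $Q^0$. By the Kronecker form, and Lemma 3.1 applied to $R$, we may act with $\mathcal G(R)$ and assume that $Q^0=Q(Y^0,0,Z^0)$, where
$$Q(Y,W,Z)=\begin{bmatrix}Y&W&Z\\0&L_e&0\\0&0&R\end{bmatrix}.$$
Restrict $W$ to a linear complement $\mathcal W$ of the space $\{Y^0C+AL_e\}$, and put
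$$\Psi(g,Y,Z,W)=g\cdot Q(Y,W,Z),\qquad g\in\mathcal G(R).$$

The map $\Psi$ is a submersion at $(1,Y^0,Z^0,0)$. Indeed, the first block row is covered by varying $Y,Z,W$ and by the choice of $\mathcal W$. The tangent vectors in the second block row are
$$\big[\,A_1Y^0+L_eC_1,\quad A_2L_e+L_eC_2,\quad A_1Z^0+A_3R+L_eC_3\,\big],$$
and these are arbitrary by Lemma 3.1.

For $t\neq0$, the substitution $W\mapsto tW$ is realized in $\mathcal G(R)$: multiply the second block column by $t$ and the second block row by $t^{-1}$. So, for a small neighbourhood $\mathcal N$ of $(Y^0,Z^0)$, the map $\Psi$ is a submersion of all of $\mathcal G(R)\times\mathcal N\times\mathcal W$ into $\mathcal O$. We have $\mathcal W\ne0$, since otherwise an open subset of $\mathcal F(R)$ would consist of singular pencils.

Lift the given density through $\Psi$ and integrate out $g$. This gives a test density $\varphi$ on $\mathcal N\times\mathcal W$. Its push-forward to $\mathcal N\times\mathbb P(\mathcal W)$ is again a test density, because in an affine chart it equals
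$$\int_{\mathbb C}\varphi(Y,Z,tW)\,|t|^{2\dim\mathcal W-2}\,d^2t .$$
Lift this to $\mathcal G(R)\times\mathcal N\times(\mathcal W\setminus0)$ and push it forward by $\Psi$. Every operation preserves the law of $[\det Q]$, and the new density avoids $W=0$.

It remains to see that $\kappa$ has decreased. A null vector of degree at most $e$ of $\left[\begin{smallmatrix}Y^0&W\\0&L_e\end{smallmatrix}\right]$ has the form $(C\Lambda_e,\,c\Lambda_e)$ with constant $C$ and $c$. If $c\ne0$, then $(Y^0C+cW)\Lambda_e=0$, so $Y^0C+cW=AL_e$ for a constant $A$. This forces $W=0$. Hence for $W\neq0$ the numbers $\kappa_j$ with $j<e$ remain zero, and $\kappa_e$ drops by one. By semicontinuity and compactness of $\mathbb P(\mathcal W)$, the strict decrease persists on $\mathcal N$ if $\mathcal N$ is small enough.

*Step 2: induction on $r$.* If $r=0$, then $\kappa=0$ means that $Q$ is regular, and we are done. Otherwise write $R=L_{e_1}\oplus R'$. Then $\mathcal F(R)\subset\mathcal F(R')$, and the $X$-block of $Q\in\mathcal F(R)$ relative to $R'$ is
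$$X'=\begin{bmatrix}X&*\\0&L_{e_1}\end{bmatrix}.$$
If $\kappa(Q)=0$, then $X'$ has no null vector of degree less than $e_1$. Neither has $R'$. Lemma 3.1, applied to $X'$ and $R'$ in the block row of $L_{e_1}$, shows that the action
$$\mathcal G(R')\times\big(\mathcal O\cap\{\kappa=0\}\big)\to\mathcal F(R')$$
is a submersion. Its image is open and $\mathcal G(R')$-invariant, and consists of pencils strictly equivalent to members of $\mathcal O$. Multiply our density by a test density of mass one on $\mathcal G(R')$, push it forward, and apply the induction hypothesis. ∎

Now let $\nu_1\ge\dots\ge\nu_\ell\geq 1$ be a partition of $M$. Choose disjoint open discs with centres $\zeta_1,\dots,\zeta_\ell$. A polynomial $f$ with exactly $\nu_i$ roots in the $i$th disc, for all $i$, is a constant multiple of $f_1\cdots f_\ell$, where the monic $f_i$ collects these roots. Let $\chi\ge0$ be a smooth function with compact support in this open subset of $\mathbb P^M$, positive at $\prod_i(\lambda-\zeta_i)^{\nu_i}$. Define
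$$\Phi_\nu(s)=\mathbb E\Big[\chi([f])\prod_{i=1}^\ell|f_i(\zeta_i)|^{2\nu_is}\Big],\qquad\operatorname{Re}s>0 .$$
This function depends on $P$ only through $\mathcal L(P)$.

**Theorem 3.3.** *Let $P$ be a pencil. Then $\Phi_\nu$ extends meromorphically to $\mathbb C$, with a pole of order at most $M$ at $s=-1$. The order equals $M$ if and only if*
$$\nu_1+\dots+\nu_j\le\sum_{i=1}^k\min(\varepsilon_i,j)\qquad\text{for }j=1,\dots,\ell.\tag{3.1}$$
*Consequently, two pencils of any sizes with the same law have the same nonzero right minimal indices.*

*Proof.* After passing to the core, we may assume that all $\varepsilon_i\ge1$. By the Kronecker form, $S=T\,\mathrm{diag}(\Lambda_{\varepsilon_i})$ for a constant $T$ of full column rank. Hence $G=V^*S$ is a nondegenerate Gaussian element of the space of $k\times k$ polynomial matrices with column degrees at most $\varepsilon_i$. In particular, $[G]$ has a smooth positive density on the corresponding projective space.

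Put $R=\bigoplus_iL_{\varepsilon_i-1}$ and $\Lambda=\mathrm{diag}(\Lambda_{\varepsilon_i-1})$. The members of $\mathcal F(R)$ are the pencils $Q=\left[\begin{smallmatrix}Z\\R\end{smallmatrix}\right]$ with $Z$ of size $k\times M$. The linear map $Z\mapsto G=Z\Lambda$ is onto, and
$$\det Q=\pm\det G,\qquad\ker Q(\zeta)=\Lambda(\zeta)\ker G(\zeta).$$
So $\mathcal L(P)$ is the law of $[\det Q]$ for a test density $\varphi_0$ on $\mathcal F(R)$. Let $\varphi$ be the isospectral density on regular pencils given by Lemma 3.2.

Consider the map
$$(g,g',X_1,\dots,X_\ell)\mapsto g\,\mathrm{diag}(\lambda I_{\nu_i}-X_i)\,g',$$
where $g,g'$ are invertible and $X_i$ has its spectrum in the $i$th disc. Since the discs are disjoint, this is a submersion onto the set of pencils with $\nu_i$ eigenvalues in the $i$th disc for all $i$. Lifting $\chi\varphi$ and integrating out $g,g'$ gives a test density $\psi$ with
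$$\Phi_\nu(s)=\int\prod_i|\det(\zeta_iI-X_i)|^{2\nu_is}\,\psi(X_1,\dots,X_\ell)\,dX .$$
By Theorem 2.2, the quotient of $\Phi_\nu(s)$ by $\prod_i\prod_{j=1}^{\nu_i}\Gamma(\nu_is+j)$ is entire. Its value at $s=-1$ is a positive multiple of $\psi(\zeta_1I,\dots,\zeta_\ell I)$. The product of gamma functions has a pole of order exactly $M$ there. Thus $\Phi_\nu$ has a pole of order $M$ if and only if $\varphi$ is positive at some pencil strictly equivalent to
$$D_\nu=\mathrm{diag}\big((\lambda-\zeta_i)I_{\nu_i}\big).$$

Suppose that this is the case. By Lemma 3.2, some $Q\in\mathcal F(R)$ is strictly equivalent to $D_\nu$. Its eigenspaces at $\zeta_1,\dots,\zeta_j$ are independent and lie in $\ker R(\zeta_1)+\dots+\ker R(\zeta_j)$. This space has dimension $\sum_i\min(\varepsilon_i,j)$, which proves (3.1).

Conversely, assume (3.1). The Gale–Ryser theorem [12] gives a $0$–$1$ matrix $(b_{ij})$ with row sums $\varepsilon_i$ and column sums $\nu_j$. The diagonal matrix $G$ with entries $\prod_j(\lambda-\zeta_j)^{b_{ij}}$ comes from a pencil $Q^0\in\mathcal F(R)$ that is strictly equivalent to $D_\nu$. We may choose $\varphi_0$ positive at $Q^0$. By Lemma 3.1 with $X=Q^0$, applied to each block row of $R$, the map $(g,g',Q)\mapsto gQg'$ into the space of all pencils is a submersion for $Q\in\mathcal F(R)$ near $Q^0$. Push a small bump of $\varphi_0$ at $Q^0$ forward by this map, and apply Lemma 3.2 only to the remainder. The resulting $\varphi$ is positive at a pencil equivalent to $D_\nu$.

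Finally, (3.1) says that $\nu$ is dominated by the partition conjugate to $\varepsilon$. That conjugate partition is therefore the largest $\nu$ for which the pole has order $M$. ∎

The inequalities (3.1) are those of Rosenbrock's pole placement theorem [13]. Detecting a conjugacy class from a singularity of an eigenvalue density is an idea familiar from Harish-Chandra's limit formula.

### 3.2. Matrix polynomials

The next result holds for every degree.

**Theorem 3.4.** *Let $\alpha_1,\dots,\alpha_M$ be the right random eigenvalues of a matrix polynomial with curve $E$. For $\lambda,\mu\in\mathbb C$, put $Y=\prod_i|\mu-\alpha_i|^2/|\lambda-\alpha_i|^2$. Then*
$$c_E(\lambda,\mu)=\lim_{t\to\infty}t\;\mathbb P\big(Y>t\,e^{\mathbb E\log Y}\big).$$

*Proof.* Let $U_\lambda$ and $U_\mu$ be orthonormal bases of $E(\lambda)$ and $E(\mu)$. Put $g=\det(V^*U_\lambda)$ and $h=\det(V^*U_\mu)$. Then $Y$ is a constant multiple of $|h/g|^2$. Since $g$ and $h$ have the same distribution, $Ye^{-\mathbb E\log Y}=|h/g|^2$.

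Write $V=[v\ \ V_1]$ and $G_1=V_1^*U_\lambda$. Given $V_1$, the pair $(g,h)$ is centred complex Gaussian. Let $a=\det(G_1G_1^*)$ and $b$ be the conditional variances. Conditionally, $h/g=u+\sigma\omega$, where $\mathbb P(|\omega|^2>t)=1/(1+t)$ and
$$|u|^2+\sigma^2=b/a,\qquad a\sigma^2=\mathbb E\big[\,|h|^2\mid V_1,\ g=0\,\big].$$
So $t\,\mathbb P(|h/g|^2>t\mid V_1)$ tends to $\sigma^2$ and is at most $4b/a$.

The variable $a$ is a product of independent gamma variables with shapes $2,\dots,k$, so $\mathbb Ea^{-p}<\infty$ for $p<2$. The variable $b$ has moments of all orders. By dominated convergence, the limit in the theorem equals
$$\mathbb E\Big[a^{-1}\,\mathbb E\big[\,|h|^2\mid V_1,\ g=0\,\big]\Big].$$

Let $\xi$ be a unit vector in $E(\lambda)\cap\ker V_1^*$. Its direction is uniform in $E(\lambda)$ and independent of $G_1G_1^*$, and $g=0$ means $v^*\xi=0$. The matrix $G_1G_1^*$ is complex Wishart with $k$ degrees of freedom. Multiplying its density by $a^{-1}$ gives $1/(k-1)!$ times the Wishart density with $k-1$ degrees of freedom. Thus the weight and the conditioning together replace $V$ by $(I-\xi\xi^*)V$, with $\xi$ uniform and independent of the Gaussian matrix $V$, at the cost of the factor $1/(k-1)!$.

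Since $\mathbb E|\det(V^*A)|^2=k!\det(A^*A)$, the limit is
$$k\,\mathbb E_\xi\det\big(I-U_\mu^*\xi\xi^*U_\mu\big)=k\,\mathbb E_\xi\big(1-\xi^*\Pi(\mu)\xi\big)=k-\operatorname{tr}\Pi(\lambda)\Pi(\mu).\qquad∎$$

We now recover a curve from its distances. For maps defined on a whole Grassmannian, this is the subject of Wigner-type theorems, in which complementation also occurs [14]. Here the distances are known only along one curve, and we use their poles.

Let $E$ and $F$ be curves of $k$-planes in $\mathbb C^n$, both of degree $M$, with minimal bases $S$ and $\widehat S$. For $H\in\mathbb C^{n\times n}$ put
$$K(\lambda,\mu)=\widehat S(\mu)^THS(\lambda),\qquad\delta=\det K .$$
Let $\Gamma\subset\mathbb P^1\times\mathbb P^1$ be the zero divisor of $\delta$, viewed as a form of bidegree $(M,M)$.

Suppose that $\delta\not\equiv0$ and that $\Gamma$ is nonsingular. An ample divisor is connected, so $\Gamma$ is irreducible. Also $K$ has corank one on $\Gamma$, because $d\delta=\operatorname{tr}(\operatorname{adj}K\,dK)\neq0$. For $p=(\lambda_p,\mu_p)\in\Gamma$, choose nonzero $u,v$ with $Ku=0$ and $v^TK=0$, and set
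$$x(p)=S(\lambda_p)u,\qquad y(p)=\widehat S(\mu_p)v,\qquad B(p,q)=y(p)^THx(q).$$
Then $B$ is a section of a line bundle on $\Gamma\times\Gamma$. It vanishes on the reduced divisor
$$D=\{\lambda_p=\lambda_q\}\cup\{\mu_p=\mu_q\}.$$

**Definition 3.5.** The triple $(E,F,H)$ is *simple* if $\Gamma$ is nonsingular, $B\not\equiv0$, and the effective divisor $\Theta=\operatorname{div}B-D$ is either zero or reduced and irreducible.

For $H=I$, the vector $x(p)$ spans $E(\lambda_p)\cap F(\mu_p)^\vee$ and $y(p)$ spans $E(\lambda_p)^\vee\cap F(\mu_p)$. Hence replacing $(E,F)$ by $(E^\vee,F^\vee)$ preserves $\Gamma$ and exchanges $x$ with $y$. It replaces $\Theta$ by its image $\Theta^t$ under $(p,q)\mapsto(q,p)$.

For $k=1$, such curves $\Gamma$ occur as spectral curves of hyperbolic monopoles [15]. Recovering $B$ from $B(p,q)B(q,p)$, as we do next, parallels the recovery of a line bundle from products of Szegő kernels [16].

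Let $\overline E$ be the curve whose basis $\overline S$ is obtained by conjugating the coefficients of $S$.

**Lemma 3.6.** *Let $E$ be reduced and let $(E,\overline E,I)$ be simple. Every curve $\widetilde E$ with $c_{\widetilde E}=c_E$ is congruent to $E$ or to $E^\vee$.*

*Proof.* We may assume that $\widetilde E$ is reduced. Tildes denote the objects of the triple $(\widetilde E,\overline{\widetilde E},I)$. We have $K(\lambda,\bar\lambda)=S(\lambda)^*S(\lambda)$. Put
$$N=S(\lambda)\,\operatorname{adj}K(\lambda,\mu)\;\overline S(\mu)^T .$$
Its entries have bidegree at most $(M,M)$, and $\Pi(\lambda)=(N/\delta)(\lambda,\bar\lambda)$.

*Step 1: the two curves have the same $\Gamma$.* Differentiation gives $\partial\Pi=(I-\Pi)S'K^{-1}S^*$. Hence
$$\partial\Pi\,\Pi=\partial\Pi,\qquad\Pi\,\partial\Pi=0,\tag{3.2}$$
and
$$\lim_{h\to0}\frac{c_E(\lambda,\lambda+h)}{|h|^2}=\|\partial\Pi\|_F^2=\partial\bar\partial\log\delta(\lambda,\bar\lambda).$$
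So $\log(\widetilde\delta/\delta)(\lambda,\bar\lambda)$ is harmonic on $\mathbb C$ with logarithmic growth, and is therefore constant. After rescaling $\widetilde S$ we have $\widetilde\delta=\delta$.

*Step 2: factorization.* The identity $c_E=c_{\widetilde E}$ remains true when $\lambda_1,\bar\lambda_1,\lambda_2,\bar\lambda_2$ are treated as independent variables. Multiply it by both denominators and restrict it to $\Gamma\times\Gamma$. This gives
$$\operatorname{tr}N(p)N(q)=\operatorname{tr}\widetilde N(p)\widetilde N(q).$$
Choose $u,v$ as vectors of rational functions on $\Gamma$ with $\operatorname{adj}K=uv^T$, and likewise for $\widetilde K$. Then $N=xy^T$ on $\Gamma$, and
$$B(p,q)B(q,p)=\widetilde B(p,q)\widetilde B(q,p).$$

Discard all fibres $\{p\}\times\Gamma$ and $\Gamma\times\{q\}$ from the divisors. Since $D$ is symmetric and both $B$ and $\widetilde B$ vanish on it, we get
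$$\widetilde\Theta+\widetilde\Theta^t=\Theta+\Theta^t,\qquad\widetilde\Theta\ge0 .$$
As $\Theta$ has at most one component, $\widetilde\Theta$ equals $\Theta$ or $\Theta^t$. Replacing $\widetilde E$ by its dual if necessary, we may assume that $\widetilde\Theta=\Theta$. The divisor of $\widetilde B/B$ then consists of fibres, so $\widetilde B(p,q)=a(p)b(q)B(p,q)$ for rational functions $a,b$ on $\Gamma$.

We have $B(p,p)=0$, and the differential of $B$ in $q$ at $q=p$ is
$$y^Tdx=v^T(\partial_\lambda K)u\,d\lambda=\partial_\lambda\delta\,d\lambda .$$
This form is not identically zero on $\Gamma$, and it is the same for $\widetilde B$. Hence $ab=1$. For all $j\ge1$ and all finite points $p_i\in\Gamma$, it follows that
$$\operatorname{tr}N(p_1)\cdots N(p_j)=B(p_1,p_2)\cdots B(p_j,p_1)=\operatorname{tr}\widetilde N(p_1)\cdots\widetilde N(p_j).\tag{3.3}$$

*Step 3: reconstruction.* Let $\phi$ be a linear functional on pairs of matrices that annihilates $(N(p),\widetilde N(p))$ for every finite $p\in\Gamma$. Then $\phi(N,\widetilde N)$ has bidegree at most $(M,M)$ and vanishes on $\Gamma$. So it is a constant multiple of $\delta$, and $\phi(\Pi(\lambda),\widetilde\Pi(\lambda))$ is constant.

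Put $J(\lambda)=\Pi(\lambda)-\Pi(0)$, and define $\widetilde J$ likewise. We have shown that each pair $(J(\lambda),\widetilde J(\lambda))$ is a linear combination of pairs $(N(p),\widetilde N(p))$. By (3.3), all nonempty words in the Hermitian families $J$ and $\widetilde J$ have equal traces. After padding with zeros to a common size, the two families are simultaneously unitarily similar, by the theorem of Specht and Wiegmann [17].

If $J(\lambda)z=0$ for all $\lambda$, then $\Pi(0)z\in E_0$ and $z-\Pi(0)z\perp E_1$, so $z=0$. The same holds for $\widetilde J$. Thus no padding was needed, and we may assume that $\widetilde\Pi=\Pi+C$ with a constant Hermitian $C$. Comparing (3.2) for $\Pi$ and $\widetilde\Pi$ gives $\partial\Pi\,C=0$ and $C\,\partial\Pi=0$. The adjoint of the second equation is $\bar\partial\Pi\,C=0$. Hence $J(\lambda)C=0$ for all $\lambda$, and $C=0$. ∎

If $T$ is invertible, the curve of $P(\lambda)T^{-1}$ is $TE$.

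**Theorem 3.7.** *Let $P$ be a matrix polynomial with $n$ columns, curve $E$ and $M\ge1$. There is a nonzero polynomial $q$ on $\mathbb C^{n\times n}$ with the following property. If $T$ is invertible with $q(T^*T)\ne0$, and $\widetilde P$ is a matrix polynomial of any size and degree with curve $\widetilde E$, then*
$$\mathcal L(\widetilde P)=\mathcal L(PT^{-1})\quad\Longleftrightarrow\quad\widetilde E\text{ is congruent to }TE\text{ or to }(TE)^\vee .$$

Positive definite matrices are Zariski dense, so the condition on $T$ is generic with respect to the real and imaginary parts of its entries. For such $T$, the law determines the nonzero minimal indices of the nullspace and of the row space, up to interchanging the two lists.

*Proof.* The implication from right to left is Proposition 2.1. For the converse, Theorem 3.4 gives $c_{\widetilde E}=c_{TE}$.

Suppose first that $E$ is reduced and generically injective. By Theorem A.3, there is a nonzero polynomial $q$ such that $(E,\overline E,H)$ is simple whenever $q(H)\ne0$. The triples $(E,\overline E,T^*T)$ and $(TE,\overline{TE},I)$ have the same $K$ and $B$. Lemma 3.6 now gives the claim.

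If $E$ is reduced but not generically injective, Lüroth's theorem gives $E=E^\circ\circ\rho$, with $\rho$ rational and $E^\circ$ generically injective. The equality of distances shows that $\widetilde E$ is constant on the fibres of $\rho$. So $\widetilde E=\widetilde E^\circ\circ\rho$ with $c_{\widetilde E^\circ}=c_{TE^\circ}$, and the first case applies.

For arbitrary $E$, partition $H=T^*T$ according to the decomposition $E_0\oplus(E_1\ominus E_0)\oplus E_1^\perp$, with blocks indexed by $0,1,2$. A QR factorization of $T$ shows that $TE$ is congruent to $T'E'$, where $E'$ is the core of $E$ and
$$T'^*T'=H_{11}-H_{10}H_{00}^{-1}H_{01}.$$
Substituting this expression into the polynomial for $E'$ gives a nonzero rational function of $H$. Take its numerator as $q$. ∎

## 4. Comparison to linearization

In [1, Section 5] it is shown that projecting a polynomial before linearizing it gives a smaller pencil than the opposite order. The two orders also differ in the information carried by their random eigenvalues.

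**Corollary 4.1.** *Let $P$ be a square singular matrix polynomial of known degree $d\ge2$. The law of the right random eigenvalues of its first companion form determines all right minimal indices of $P$, including the zero ones.*

*Proof.* The companion form has right minimal indices $\varepsilon_i+d-1\ge1$ by [18]. Apply Theorem 3.3. ∎

Linearizing first thus costs $k(d-1)$ additional right random eigenvalues and removes the ambiguity in the indices. Example 5.1 shows that this ambiguity does occur when $P$ is regularized directly.

## 5. Examples

**Example 5.1** (Theorem 3.3 fails for $d\ge2$). Let
$$P_1=\begin{bmatrix}\lambda^2-\lambda&1-\lambda&0&0\\0&\lambda^2+\lambda&-1-\lambda&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad P_2=\begin{bmatrix}1&\lambda&\lambda^2&0\\0&0&0&\lambda^2-1\\0&0&0&0\\0&0&0&0\end{bmatrix}.$$
Both are quadratics of normal rank $2$, with simple eigenvalues $\pm1$ and left minimal indices $(0,0)$. The nullspace of $P_1$ is spanned by $(1,\lambda,\lambda^2,0)^T$ and $(0,0,0,1)^T$, so it is the row space of $P_2$. Proposition 2.1 gives $\mathcal L(P_1)=\mathcal L(P_2)$. Yet the right minimal indices are $(0,2)$ and $(1,1)$. Multiplying both by a scalar polynomial gives examples of every degree $d>2$.

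**Example 5.2** (the mean density is not enough). The mean density of the roots of (1.1) is $\pi^{-1}\partial\bar\partial\log\det(S^*S)$, because $\mathbb E\log|f|^2$ differs from $\log\det(S^*S)$ by a constant. The pencils $L_1\oplus L_1$ and $L_2\,\mathrm{diag}(1,2^{-1/2},1)$ both have $\det(S^*S)=(1+|\lambda|^2)^2$. Their minimal indices are $(1,1)$ and $(2)$.

**Example 5.3** (Lemma 3.6 needs a hypothesis). Let $E$ be spanned by $\Lambda_2$. The curves $E\oplus E$ and $E\oplus E^\vee$ have the same chordal distances. The second has minimal indices $(1,1,2)$, whereas the first and its dual have $(2,2)$ and $(1,1,1,1)$. So distances alone cannot prove Theorem 3.7 for all $T$. We make no claim that these two curves have the same law.

## 6. Conclusions

The random eigenvalues carry much more than the sum of the minimal indices. For every pencil, their law determines the individual nonzero indices. For a generic member of every strict equivalence class of matrix polynomials, it determines the curve of singular spaces up to congruence and duality.

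We do not know whether the genericity assumption in Theorem 3.7 can be removed. All our results concern the exact law under complex randomization. Real randomization, and the number of runs needed to distinguish two laws, remain open.

## Appendix A. Generic triples are simple

Let $E$ and $F$ be curves of $k$-planes in $\mathbb C^n$, both of degree $M\ge1$. As in the appendix of [1], we reduce a genericity statement to the construction of one example.

**Lemma A.1.** *The set of $H\in\mathbb C^{n\times n}$ for which $(E,F,H)$ is simple is Zariski open.*

*Proof.* Nonsingularity of $\Gamma$ and $B\not\equiv0$ define an open set of matrices $H$. Over it, the surfaces $\Gamma\times\Gamma$ form a smooth projective family with irreducible fibres. On the total space, consider the divisor
$$\Theta=\operatorname{div}B-\{\lambda_p=\lambda_q\}-\{\mu_p=\mu_q\}+\{p=q\}.$$
None of its four terms contains a fibre, so all its components dominate the base. Its restriction to each fibre is the effective divisor of Definition 3.5. Hence $\Theta$ is an effective Cartier divisor that contains no fibre, and so it is flat and proper over the base. In such a family, having an empty fibre is an open condition. So is having a reduced and irreducible fibre [19, Théorème 12.2.4]. ∎

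**Lemma A.2.** *Let $E$ be reduced and generically injective, with $2\le k\le n-2$. For generic $A\in\mathbb C^{(k+1)\times n}$, the curve $AE$ is a generically injective curve of $k$-planes of degree $M$.*

*Proof.* For fixed $\lambda$, failure of injectivity of $A$ on $E(\lambda)$ has codimension two. So a generic $A$ is injective on every $E(\lambda)$, $\lambda\in\mathbb P^1$. Then $AS$ is a minimal basis with the same column degrees as $S$.

Write $\dim(E(\lambda)+E(\mu))=k+j(\lambda,\mu)$. By (F), we have $j\ge2$ for generic pairs. Thus, for generic $\lambda$, we have $j\ge1$ for all $\mu\ne\lambda$, and $j\ge2$ for all but finitely many $\mu$. The equality $AE(\lambda)=AE(\mu)$ requires $A$ to have rank at most $k$ on $E(\lambda)+E(\mu)$, a condition of codimension $j$.

Consider the constructible set of pairs $(A,\lambda)$ for which this equality holds for some $\mu\neq\lambda$. Its fibre over a generic $\lambda$ is not dense, so the set itself is not dense. Hence its fibre over a generic $A$ is finite. ∎

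**Theorem A.3.** *If $E$ and $F$ are reduced and generically injective, then $(E,F,H)$ is simple for all $H$ in a nonempty Zariski open set.*

*Proof.* By Lemma A.1, one $H$ suffices. Note that $(AE,\widehat AF,H')$ and $(E,F,\widehat A^TH'A)$ have the same $K$ and $B$. Cases 1 and 2 below use only generic injectivity.

*Case 1: $k=1$.* A generic linear projection of an irreducible projective curve of degree $M$ onto $\mathbb P^1$ has degree $M$ and monodromy group $\mathfrak S_M$. This is the uniform position principle [20, Chapter III]. Let $r$ and $\widehat r$ be rational functions obtained in this way from $E$ and $F$. After composing $\widehat r$ with a Möbius transformation, we may assume that their sets of critical values are disjoint.

Take $H'=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Then $\Gamma=\{r(\lambda)=\widehat r(\mu)\}$. It is nonsingular, because at each of its points at least one of $r,\widehat r$ is unramified. The divisor of $B$ is the reduced fibre product $\{r(\lambda_p)=r(\lambda_q)\}$.

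Each local monodromy of the cover $p\mapsto r(\lambda_p)$ permutes only the $\lambda$-coordinates or only the $\mu$-coordinates. The monodromy group is therefore $\mathfrak S_M\times\mathfrak S_M$. The components of $\operatorname{div}B$ correspond to its orbits on ordered pairs of points in a fibre. Pairs with a common coordinate give $D$. Pairs that differ in both coordinates form a single orbit if $M\ge2$, and do not exist if $M=1$. So the triple is simple.

*Case 2: $k=n-1$.* By Case 1 and Lemma A.1, the triple $(E^\vee,F^\vee,H^{-T})$ is simple for some invertible $H$. Equivalently, $((HE)^\vee,F^\vee,I)$ is simple. Duality only transposes $\Theta$, so $(HE,F,I)$ is simple, and hence so is $(E,F,H)$.

*Case 3: $2\le k\le n-2$.* Project $E$ and $F$ to $\mathbb C^{k+1}$ by Lemma A.2, and apply Case 2. ∎

## References

[1] M. E. Hochstenbach, C. Mehl, B. Plestenjak, Numerical methods for eigenvalues of singular polynomial eigenvalue problems, arXiv:2406.16832.

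[2] M. E. Hochstenbach, C. Mehl, B. Plestenjak, Solving singular generalized eigenvalue problems by a rank-completing perturbation, *SIAM J. Matrix Anal. Appl.* 40 (2019).

[3] M. E. Hochstenbach, C. Mehl, B. Plestenjak, Solving singular generalized eigenvalue problems. Part II: projection and augmentation, arXiv:2208.01359.

[4] D. Kressner, B. Plestenjak, Analysis of eigenvalue condition numbers for a class of randomized numerical methods for singular matrix pencils, arXiv:2305.13118.

[5] M. Sodin, Zeros of Gaussian analytic functions, *Math. Res. Lett.* 7 (2000).

[6] E. Calabi, Isometric imbedding of complex manifolds, *Ann. of Math.* 58 (1953).

[7] M. Krishnapur, From random matrices to random analytic functions, *Ann. Probab.* 37 (2009).

[8] Q.-S. Chi, Y. Zheng, Rigidity of pseudo-holomorphic curves of constant curvature in Grassmann manifolds, *Trans. Amer. Math. Soc.* 313 (1989).

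[9] G. D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, *SIAM J. Control* 13 (1975).

[10] E. M. Stein, Analysis in matrix spaces and some new representations of SL(N, C), *Ann. of Math.* 86 (1967).

[11] J. W. Demmel, A. Edelman, The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms, *Linear Algebra Appl.* 230 (1995).

[12] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, *Canad. J. Math.* 9 (1957).

[13] H. H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, 1970.

[14] G. P. Gehér, Wigner's theorem on Grassmann spaces, *J. Funct. Anal.* 273 (2017).

[15] M. K. Murray, P. Norbury, M. A. Singer, Hyperbolic monopoles and holomorphic spheres, *Ann. Global Anal. Geom.* 23 (2003).

[16] D. Ben-Zvi, I. Biswas, Theta functions and Szegő kernels, *Int. Math. Res. Not.* (2003).

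[17] N. A. Wiegmann, Necessary and sufficient conditions for unitary similarity, *J. Austral. Math. Soc.* 2 (1961).

[18] F. De Terán, F. M. Dopico, D. S. Mackey, Linearizations of singular matrix polynomials and the recovery of minimal indices, *Electron. J. Linear Algebra* 18 (2009).

[19] A. Grothendieck, Éléments de géométrie algébrique IV, troisième partie, *Publ. Math. IHÉS* 28 (1966).

[20] E. Arbarello, M. Cornalba, P. A. Griffiths, J. Harris, *Geometry of Algebraic Curves I*, Springer, 1985.
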